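# Random Fibonacci Sequences and Absolute Continuity above the Entropy Threshold without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent products of finitely many real unimodular $2\times2$ matrices which generate a Zariski dense group. We prove that the invariant measure of the Riccati variable is absolutely continuous whenever the entropy of the walk exceeds twice the Lyapunov exponent. No arithmetic or separation hypothesis is needed. For the random Fibonacci recurrence $x_{n+1}=x_n\pm\beta x_{n-1}$ and any $\beta_0>2/3$, the invariant measure is shown to have a density for all but finitely many real $\beta\ge\beta_0$. Each exception is the reciprocal of an algebraic integer.

PACS numbers: 02.50.-r, 05.40.-a, 72.15.Rn

## I. INTRODUCTION

The Fibonacci rule becomes a model of one-dimensional disorder once a fair coin chooses the sign at each step:
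$$x_{n+1}=x_n\pm\beta x_{n-1},\qquad \beta>0. \tag{1}$$
Solutions have an almost sure exponential rate $\lambda(\beta)$ [1]. Viswanath determined this rate at $\beta=1$ [2], and Embree and Trefethen studied it numerically for other $\beta$ [3]. It is an integral against the invariant measure $\nu_\beta$ of the Riccati variable $|x_{n+1}/(x_n\sqrt\beta)|$. We extend this measure evenly to the real line.

At $\beta=1$ the measure is singular [2,4]. Sire and Krapivsky [5] showed that it has a plateau at every rational point, whereas every order of their large $\beta$ expansion is smooth. They asked how these two pictures fit together, and what sets $\beta=1$ apart from a value such as $1.23456$.

The question belongs to a general problem. Let $\mu$ be a finitely supported probability measure on $G=\mathrm{PSL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $g_1,g_2,\ldots$ be independent *letters* with law $\mu$, and put $P_n=g_1\cdots g_n$. There is a unique stationary measure $\nu$ on the projective line. The Lyapunov exponent and the entropy are
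$$\gamma=\lim_{n\to\infty}\frac{\mathbb E\ln\|P_n\|}{n}>0,\qquad h=\lim_{n\to\infty}\frac{H(P_n)}{n}, \tag{2}$$
where $H$ is Shannon entropy.

If $h<2\gamma$, then $\nu$ is singular [6]. Absolutely continuous examples were found in Refs. [7,8]. General results have required *exponential separation*, meaning that distinct products of length $n$ stay $e^{-Cn}$ apart. Under this hypothesis Hochman and Solomyak proved $\dim\nu=\min(1,h/2\gamma)$ [9], and Kittle obtained a density when $h/\gamma$ is large in terms of the separation rate [10]. Paik and Shmalo recently announced absolute continuity under exponential separation whenever $h>2\gamma$, and asked whether separation can be dropped [11]. Separation holds for algebraic matrices but can fail at transcendental parameters. We show that it is unnecessary.

**Theorem 1.** *Let $\mu$ be a finitely supported probability measure on $\mathrm{PSL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. If $h>2\gamma$, then $\nu$ is absolutely continuous. Moreover, the part of $\nu$ at frequencies of order $e^N$ has $L^1$ norm at most $C\exp(-N^c)$, with $C,c>0$ depending on $\mu$.*

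The type of $\nu$ is thus decided whenever $h\ne2\gamma$. In a family of measures, the condition can be checked at almost no cost.

**Theorem 2.** *Let $a_1(t),\ldots,a_r(t)\in \mathrm{SL}_2(\mathbb R[t])$ carry fixed positive probabilities. Suppose that they generate a Zariski dense group for some real $t$, and let $h^*$ be the supremum of $h(t)$ over all such $t$. For each $\varepsilon>0$, the stationary measure is absolutely continuous for all but finitely many real $t$ satisfying $2\gamma(t)\le h^*-\varepsilon$.*

**Theorem 3.** *If $\beta>2/3$ and $1/\beta$ is not an algebraic integer, then $\nu_\beta$ is absolutely continuous. For each $\beta_0>2/3$, it is absolutely continuous for all but finitely many real $\beta\ge\beta_0$.*

In particular $\nu_\beta$ has a density for every sufficiently large real $\beta$, and $\beta=1$ is the only rational exception above $2/3$.

Several earlier ideas enter the proof. Working scale by scale and linearizing in many small increments come from Ref. [10]. From Ref. [11] we take the use of Li's spectral gap [12] to randomize scales, the stopping device in Lemma 4(b), and the argument of Sec. V D. We prove these steps in the quantitative form needed, and we do not assume the theorem of Ref. [11]. Replacing near coincidences by exact ones at an algebraic parameter of controlled entropy follows work on Bernoulli convolutions [13]. The marker argument of Sec. III C is related to the separators of Ref. [14] and to the entropy methods of Ref. [15].

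Section II collects facts on random products. In Sec. III we show that the full entropy of $P_k$ is always visible at distance $\exp(-k^{C_0})$. Section IV converts entropy into smoothing, however thinly it is spread over scales. Theorem 1 is proved in Sec. V, and Theorems 2 and 3 in Sec. VI. Open questions are left to Sec. VII.

## II. GENERALITIES

Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $\mu$.

We identify the projective line with $\mathbb T=\mathbb R/\pi\mathbb Z$. We write $\|gx\|$ for the length of the image of the unit vector in direction $x$, so that $g'(x)=\|gx\|^{-2}$. An element $U$ of the Lie algebra is a vector field $U(x)=u_0+u_1\cos2x+u_2\sin2x$. Its Euclidean norm $|U|$ defines a left invariant distance $\rho$ on $G$, with balls $B(g,r)$.

Fix an even smooth function $\hat\phi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\hat\psi(\xi)=\hat\phi(\xi/e)-\hat\phi(\xi)$, $\psi_N(x)=e^N\psi(e^Nx)$, and
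$$s(N)=\|\nu*\psi_N\|_{L^1(\mathbb T)},\qquad N=0,1,\ldots \tag{3}$$
This is the norm meant in Theorem 1. Since $\nu=\nu*\phi+\sum_N\nu*\psi_N$, summability of $s(N)$ implies absolute continuity.

The following standard estimates hold uniformly in $x,y\in\mathbb T$ [16]:
$$\Pr\big(\big|\ln\|P_nx\|-n\gamma\big|>u\big)\le Ce^{-cu^2/n}, \tag{4}$$
$$\Pr\big(|P_nx-y|<e^{-u}\big)\le Ce^{-cu}\qquad(0\le u\le n). \tag{5}$$
The first follows from the martingale decomposition of the norm cocycle and Azuma's inequality, and it also holds for $\|P_n\|$. The second follows from the Hölder regularity of $\nu$ and exponential contraction.

If $y_A$ is the most contracted direction of $A\in G$, then $\|Ax\|\ge c\|A\||x-y_A|$. Also $\sin|gx-gy|=\sin|x-y|/(\|gx\|\|gy\|)$. Hence
$$\Pr\big(\|AP_nx\|<e^{-u}\|A\|\|P_nx\|\big)\le Ce^{-cu}\qquad(0\le u\le n), \tag{6}$$
$$\Pr\big(|P_nx-P_ny|>e^{u-2\gamma n}\big)\le Ce^{-cu^2/n}. \tag{7}$$

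We also use Li's theorem [12]. There is $\alpha>0$ such that for all $|\tau|\ge C$, all $n$ and all $f\in C^\alpha(\mathbb T)$,
$$\sup_x\big|\mathbb E\,\|P_nx\|^{i\tau}f(P_nx)\big|\le C|\tau|^Ce^{-cn}\|f\|_{C^\alpha}. \tag{8}$$

For $w\ge1$, let $\chi_w:\mathbb R\to[0,1]$ equal $1$ on $[-w,w]$ and vanish outside $[-w-1,w+1]$, with two uniformly bounded derivatives.

**Lemma 1.** *There is $c_1>0$ with the following property. Let $A\in G$, $x\in\mathbb T$ and $\Lambda=\|A\|^2e^{2\gamma n}/\|AP_nx\|^2$. If $|\zeta|e^w\le e^{c_1n}$, then*
$$\big|\mathbb E\,\chi_w(\ln\Lambda)e^{i\zeta\Lambda}\big|\le\min(1,Ce^w/|\zeta|).$$

*Proof.* Apply (8) to $f(y)=\max(\|Ay\|/\|A\|,e^{-c'n})^{-2i\tau}$ with $c'$ small, and control the truncation by (6). This gives $|\mathbb E\Lambda^{i\tau}|\le C|\tau|^Ce^{-cn}$ for $|\tau|\ge C$. Interpolating with the bound $1$, we get $|\mathbb E\Lambda^{i\tau}|\le C|\tau|^{1/2}e^{-3c_1n}$ for some $c_1>0$.

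We may assume $|\zeta|\ge e^w$. Put $F(u)=\chi_w(u)\exp(i\zeta e^u)$. One integration by parts gives $|\hat F(\tau)|\le Ce^w/|\zeta|$ for bounded $\tau$. For all $\tau$ we have $|\hat F(\tau)|\le\|F''\|_1/\tau^2\le Ce^{2c_1n}/\tau^2$. Fourier inversion now bounds $|\mathbb EF(\ln\Lambda)|$ by $Ce^w/|\zeta|+Ce^{-c_1n}$, which suffices. ∎

## III. ENTROPY AT FINITE RESOLUTION

Fix positive weights $p_1,\ldots,p_r$. A tuple $\mathbf a\in\mathrm{SL}_2(\mathbb C)^r$ then defines a walk with entropy $h(\mathbf a)$. Passing to $\mathrm{PSL}_2$ does not change this entropy.

**Proposition 2.** *Let $\mathbf a$ generate a Zariski dense subgroup, and let $\varepsilon>0$. There is an integer polynomial $q$ with $q(\mathbf a)\neq0$ such that every $\mathbf b\in\mathrm{SL}_2(\mathbb C)^r$ with $q(\mathbf b)\ne0$ generates a Zariski dense subgroup and has $h(\mathbf b)\ge h(\mathbf a)-\varepsilon$.*

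Making the walk stand still with probability $1/2$ halves its entropy. We may therefore assume that the walk is lazy. Write $H_n=H(P_n)$. We shall prove that
$$H_n(\mathbf b)/n-h(\mathbf b)\to0\quad\text{uniformly over Zariski dense }\mathbf b\in \mathrm{SL}_2(\overline{\mathbb Q})^r. \tag{9}$$

This implies the proposition. Fix $n$ so that the difference in (9) is at most $\varepsilon$. For each pair of words of length $n$ which differ at $\mathbf a$, choose an entry of their difference which is nonzero at $\mathbf a$. Every proper algebraic subgroup of $\mathrm{SL}_2$ satisfies the law $[[x^{60},y^{60}],[z^{60},t^{60}]]=1$, and no Zariski dense subgroup does. Choose one more entry witnessing a failure of this law at $\mathbf a$. Let $q$ be the product of all the chosen entries.

If $q(\mathbf b)\ne0$, then $\mathbf b$ is Zariski dense and $H_n(\mathbf b)\ge H_n(\mathbf a)\ge nh(\mathbf a)$. This settles algebraic $\mathbf b$. For general $\mathbf b$, apply a ring homomorphism $\mathbb Q[\mathbf b,1/q(\mathbf b)]\to\overline{\mathbb Q}$, which cannot increase entropy.

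In Secs. III A–C we prove (9). There, all constants and $o(\cdot)$ terms depend only on the weights.

### A. Heights

Let $\int dv$ denote the sum over the places of a number field $\mathbb K$ with weights $[\mathbb K_v:\mathbb Q_v]/[\mathbb K:\mathbb Q]$. We use Euclidean operator norms at infinite places and maximum norms at finite places. The height of a nonzero algebraic matrix or row is $\operatorname{ht}B=\int\ln\|B\|_v\,dv$. By the product formula it is nonnegative and unchanged by scaling. In $\mathrm{SL}_2$ we have $\|g^{-1}\|_v=\|g\|_v\ge1$.

Let $F\ni1$ be the support of the walk. Put $\operatorname{ht}F=\int\ln\max_{g\in F}\|g\|_v\,dv$ and $\hat h=\lim\operatorname{ht}(F^n)/n$. For $F$ generating a Zariski dense subgroup, Breuillard proved three facts with absolute constants [17, Theorem 1.2, Proposition 1.1, Corollary 1.6]:

- $\hat h\ge c$.
- Some conjugate of $F$ has height at most $C\hat h$.
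- Some product $g_*$ of boundedly many elements of $F$ has an eigenvalue of Weil height at least $|F|^{-C}\hat h$.

We pass to this conjugate and put $\mathcal H=1+\operatorname{ht}F$. Then
$$\operatorname{ht}(g_*^{\,j})\ge cj\mathcal H\qquad(j\ge1). \tag{10}$$

Suppose that $u_1,\ldots,u_4\in\mathrm{SL}_2(\overline{\mathbb Q})$ are linearly independent. Expanding the elementary matrices in this basis by Cramer's rule gives, for nonzero $A$ and $B$,
$$\ln\|B\|_v+\ln\|A\|_v\le\max_i\ln\|Bu_iA\|_v+\vartheta_v,\qquad \int\vartheta_v\,dv=\sum_i\operatorname{ht}u_i+C. \tag{11}$$
Here $\vartheta_v=\sum_i\ln\|u_i\|_v-\ln|\det(u_1,\ldots,u_4)|_v+C_v\ge0$, where $C_v$ is an absolute constant at infinite places and zero at finite places.

Random products form a basis with high probability. Indeed, for every proper subspace $E$ of the $2\times2$ matrices,
$$\Pr(P_m\in E)\le Cm^{-c}. \tag{12}$$
If $E$ has a finite orbit under left multiplication, then by Zariski density it is a left ideal, and the probability is zero. Otherwise let $f_m$ be the law of $P_m^{-1}E$, and put $\mathcal D=\sum_{g\in F}\|g^{-1}f_m-f_m\|_2^2$. Laziness gives $\|f_m\|_2^2-\|f_{m+1}\|_2^2\ge c\mathcal D$. Sum the differences of $f_m^2$ along a simple path from a maximum of $f_m$ to a zero. This gives
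$$\|f_m\|_2^4\le\|f_m\|_\infty^2\le2\|f_m\|_2\sqrt{\mathcal D},$$
and hence $\|f_m\|_2^2\le Cm^{-1/2}$.

Let $\eta_j(m)$ be the supremum of $\Pr(P_m\in E)$ over $\dim E\le j$. It is nonincreasing in $m$, and $\eta_0=0$. For $\dim E=j$, Jensen's inequality gives
$$\Pr(P_{2m}\in E)^2\le\sum_{E',E''}f_m(E')f_m(E'')\Pr(P_m\in E'\cap E'')\le Cm^{-1/2}+\eta_{j-1}(m).$$
Induction on $j$ proves (12).

It follows that for $A\in\mathrm{SL}_2(\overline{\mathbb Q})$ and $B\ne0$,
$$\mathbb E\operatorname{ht}(BP_mA)\ge\operatorname{ht}B+(1-Cm^{-c})\operatorname{ht}A-Cm^2\mathcal H, \tag{13}$$
and likewise for $AP_mB$. To see this, take $l=\lceil m^{c/8}\rceil$ independent copies $u_i$ of $P_m$, with $c\le1$ from (12). With probability $1-Cm^{-c/2}$, any four of them are linearly independent. On this event, (11) shows that at each place all but three indices satisfy
$$\ln\|Bu_iA\|_v\ge\ln\|B\|_v+\ln\|A\|_v-\Theta_v.$$
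Here $\Theta_v$ is the sum of $\vartheta_v$ over all quadruples, so $\int\Theta_v\,dv\le Cl^4m\mathcal H$. In all remaining cases use $\|Bu_iA\|_v\ge\|B\|_v/(\|u_i\|_v\|A\|_v)$. Averaging over $i$ and integrating gives (13).

### B. Growth of heights

Let $\mathcal M_n=\mathbb E\operatorname{ht}P_n$, let $\gamma_v$ be the Lyapunov exponent at $v$, and put $\ell=\lim\mathcal M_n/n=\int\gamma_v\,dv$. By (13),
$$\mathcal M_{2n+m}\ge(2-Cm^{-c})\mathcal M_n-Cm^2\mathcal H. \tag{14}$$
The choice $m=\lceil n^{1/4}\rceil$ gives $\mathcal M_{2n}\ge2\mathcal M_n-Cn^{1-c}\mathcal H$. Repeated doubling gives $\mathcal M_n\le n\ell+Cn^{1-c}\mathcal H$.

Now cut $P_n$ into blocks of length $\lfloor\sqrt n\rfloor$. Subadditivity and the variance bound for independent sums give $\int\mathbb E(\ln\|P_n\|_v-n\gamma_v)^+dv=o(n)\mathcal H$. The negative part has no larger mean, since $\mathbb E\ln\|P_n\|_v\ge n\gamma_v$. Therefore
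$$\int\mathbb E\big|\ln\|P_n\|_v-n\gamma_v\big|\,dv=o(n)\mathcal H. \tag{15}$$

We also need
$$\ell\ge c\mathcal H. \tag{16}$$
With the constants of (13), put $m_i=m_0\lceil(i+1)^{2/c}\rceil$, where $m_0$ is so large that $\sum_iCm_i^{-c}\le1$. Iterating (14) along $n_{i+1}=2n_i+m_i$ shows that for every $n_0$,
$$\ell\ge(\mathcal M_{n_0}/2-C'\mathcal H)/(n_0+C'),$$
with $C'$ independent of $n_0$.

It remains to make $\mathcal M_{n_0}/\mathcal H$ large for a bounded $n_0$. Cut time into segments, each consisting of $m_0$ letters, a middle part of the length of the word $g_*^{\,j}$, and $m_0$ further letters. For $n_0$ depending only on $j$, some middle part spells this word with probability at least $1/2$. Condition on the first such segment and on all letters except its two flanks. The flanks are still independent copies of $P_{m_0}$. Applying (13) on both sides and using (10), we obtain $\mathcal M_{n_0}\ge(cj-C)\mathcal H/2$. A large fixed $j$ proves (16).

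### C. Recovering a prefix

Suppose that $y=gb=g'b'$ in $\mathrm{SL}_2$. At a given place, multiply on the left by an isometry so that the second row of $y$ has norm $1/\|y\|$. The second rows of $g$ and $g'$ then have norms at most $\|b\|/\|y\|$ and $\|b'\|/\|y\|$. Writing $g^{-1}$ as an adjugate, we find
$$\|g^{-1}g'\|\le\big(\|b\|\|g'\|+\|b'\|\|g\|\big)/\|y\|. \tag{17}$$
At finite places the sum may be replaced by a maximum.

Fix $\varepsilon>0$ and put $L=\lceil\varepsilon n\rceil$. Let $W_1$ and $W_2$ be the products of the two blocks of $L$ letters which follow $P_n$. For large $T$, let $(P'_i)$ be a conditionally independent copy of the walk given $(W_1,W_2,P_T)$. Put $g=P_n^{-1}P_n'$.

For $i=n,\ n+L,\ n+2L$, Eqs. (15) and (17) give
$$\mathbb E\operatorname{ht}(P_i^{-1}P'_i)\le2(\mathcal M_i+\mathcal M_{T-i}-\mathcal M_T)+o(n)\mathcal H.$$
The bracket is nonnegative, and its Cesàro limit in $T$ is $\mathcal M_i-i\ell=o(n)\mathcal H$. Put $D=L\ell/100$. By (16), there are arbitrarily large $T$ for which the three matrices
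$$g,\qquad W_1^{-1}gW_1,\qquad (W_1W_2)^{-1}gW_1W_2$$
all have height at most $D$, with probability $1-o(1)$.

We claim that $g=\pm1$ with probability $1-o(1)$. By (15) we may assume $\operatorname{ht}W_1\ge L\ell/2$. Consider all $u\in\mathrm{SL}_2(\overline{\mathbb Q})$ such that $u$ and $W_1^{-1}uW_1$ have height at most $D$. These matrices have a common row eigenvector $f$, which we choose as a function of $W_1$. Otherwise, by Burnside's theorem, their products of length at most three would contain a basis. Then (11) would give $2\operatorname{ht}W_1\le24D+C$, which is false for large $n$.

Given $W_1$, the nonnegative quantity $\operatorname{ht}(fW_1)+\operatorname{ht}W_2-\operatorname{ht}(fW_1W_2)$ has mean $o(L)\mathcal H$. This is (13) applied to the first $\lceil L^{1/4}\rceil$ letters of $W_2$. Hence $\operatorname{ht}(fW_1W_2)\ge L\ell/2$ with probability $1-o(1)$. But a row eigenvector of a nonscalar $u\in\mathrm{SL}_2$, with eigenvalue $z$, is proportional to a row of the adjugate of $u-z$. Its height is therefore at most $\operatorname{ht}u+C$. So $(W_1W_2)^{-1}gW_1W_2$ is scalar, as claimed.

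Fano's inequality now yields
$$H_n+H_{T-n}-H_T=H(P_n\mid P_T)\le H(W_1,W_2)+H(P_n\mid P_n')\le C\varepsilon n+o(n).$$
Since $H_{T+1}-H_T\to h$ [18], the left side tends to $H_n-nh$. This proves (9) and Proposition 2. ∎

### D. Near coincidences

We return to the original real measure $\mu$, and define
$$V_m(g,u)=-\ln\mu^{*m}\big(B(g,e^{-u})\big).$$
This function is nondecreasing in $u$, and $0\le V_m(P_m,u)\le Cm$.

**Lemma 3.** *There is an integer $C_0\ge2$ such that $V_k(P_k,k^{C_0})/k\to h$ in probability.*

*Proof.* We use the arithmetic Nullstellensatz [19]. Suppose that $M$ integer polynomials $f_i$ in $n$ variables, of degree at most $k$ and with coefficients at most $e^b$, have no common complex zero. Then some nonzero integer equals $\sum g_if_i$, where the $g_i$ are integer polynomials of degree at most $4nk^n$, with coefficients at most $\exp[C_nk^n(b+k+\ln M)]$.

Let $\mathbf a\in\mathrm{SL}_2(\mathbb R)^r$ lift the atoms of $\mu$, take $q$ from Proposition 2, and set $C_0=4r+3$. For each pair of words $W,W'$ of length $k$ whose values are within $\exp(-k^{C_0})$ in $G$, take the entries of $W\mp W'$, with the sign which makes them small at $\mathbf a$. Add the determinant equations and $1-zq$, where $z$ is a new variable.

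These are at most $e^{Ck}$ polynomials in $4r+1$ variables. Each is at most $\exp(Ck-k^{C_0})$ in modulus at $(\mathbf a,1/q(\mathbf a))$. If they had no common zero, evaluation at this point would give $1\le\exp(Ck^{4r+2}-k^{C_0})$, which fails for large $k$.

So all the near coincidences become exact, up to sign, at some $\mathbf b$ with $q(\mathbf b)\ne0$. Hence $\mathbb EV_k(P_k,k^{C_0})\ge kh(\mathbf b)\ge k(h-\varepsilon)$ for large $k$. On the other hand $V_k\le-\ln\mu^{*k}(P_k)$, and the right side divided by $k$ tends to $h$ in $L^1$ [18]. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

There is a complementary upper bound. For $u,v\ge0$, the set $\|g\|^2\le e^{2\gamma m+2v}$ is covered by $Ce^{2\gamma m+2v+3u}$ balls of radius $e^{-u}/2$. Together with (4), this gives
$$\Pr\big(V_m(P_m,u)>2\gamma m+3u+3v\big)\le Ce^{-cv^2/m}+Ce^{-v}. \tag{18}$$
When $h>2\gamma$, an amount of entropy proportional to $k$ therefore lies at depths $u$ between $ck$ and $k^{C_0}$. We do not know how it is distributed over this range.

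## IV. SMOOTHING

### A. Probes

Fix a large number $d$, called the window. A *probe at level $t$* consists of a bounded stopping time $\tau$, a label which is a function of $(g_1,\ldots,g_\tau)$, and an element $\bar W\in G$ which is a function of the label. We require that
$$W:=P_\tau=\bar We^U,\qquad |U|\le\min\big(1,\|\bar W\|^2e^{5d-t}\big).$$
Let $U'$ be a conditionally independent copy of $U$ given the label. The *information* of the probe is
$$\iota=\min\Big\{13d,\ -\ln\Pr\big(|U'-U|\le\|\bar W\|^2e^{d-t}\ \big|\ \text{label},U\big)\Big\}. \tag{19}$$
Given the label, the range of $U$ is covered by $Ce^{12d}$ sets of diameter $\|\bar W\|^2e^{d-t}$. The cap $13d$ is therefore active with probability at most $Ce^{-d}$.

Probes detect the quantity
$$D_m(g,u)=V_m(g,u-2d)-V_m(g,u-3d)\qquad(u\ge5d).$$
We set $D_m(g,u)=0$ for $u<5d$.

**Lemma 4.** *(a) For all $m$ and $t$ there is a probe at level $t$, with $\tau=m$, such that $\iota\ge D_m(P_m,t-2\ln\|P_m\|)$ outside an event of probability $Ce^{-d}$.*

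*(b) Let $0<z\le d$, and let $\mathcal I$ be a finite set of triples $(a,b,u)$, with integers $0\le a<b$ and $u\ge5d$. Call a triple successful if*
$$D_{b-a}(g_{a+1}\cdots g_b,u)\ge z,\qquad\big|2\ln\|P_b\|-(t-u)\big|\le d/2.$$
*There is a probe at level $t$, stopping at one of the times $b$, for which the event that some triple is successful but $\iota<z/2$ has probability at most $C|\mathcal I|e^{-z/2}$.*

*Proof.* Let $r:G\to(0,e^{-d}]$ vary by a bounded factor on unit balls. Choose centres in the support of $\mu^{*m}$ successively, each outside the balls $B(g,r(g))$ of the earlier ones, until these balls cover the support. For $\upsilon\in[1,2]$, assign each point to the first centre $g$ within distance $\upsilon r(g)$. This defines cells. Each point lies within $3r(g)$ of boundedly many centres $g$. Averaging over $\upsilon$, we find a value for which, with probability $1-Ce^{-d}$, all points of the support in $B(P_m,e^{-d}r(P_m))$ belong to the cell of $P_m$.

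For (a), take $r(g)=\min(\|g\|^2e^{4d-t},e^{-d})$. The label is the cell, and $\bar W$ is its centre. Put $u=t-2\ln\|W\|$ and assume $u\ge5d$. Outside the exceptional event, the conditional probability in (19) is at most $\mu^{*m}(B(W,e^{2d-u}))/\mu^{*m}(B(W,e^{3d-u}))$. This proves (a).

For (b), form cells for each triple with $m=b-a$ and $r=e^{4d-u}$. Order the triples by $b$ and stop at the first successful one. The label records the triple, the letters $g_1,\ldots,g_a$, and the cell $E$ of $g_{a+1}\cdots g_b$. The element $\bar W$ is $P_a$ times the centre of $E$. If no triple succeeds, stop at the last $b$ and let the label be the whole word, with $U=0$.

Fix a triple and the first $a$ letters. Let $\mu'\le\mu^{*m}$ be the law of $g_{a+1}\cdots g_b$ restricted to the event of stopping at this triple. Cells with $\mu'(E)<e^{-z/2}\mu^{*m}(E)$ have total $\mu'$ mass at most $e^{-z/2}$. On the other cells, the computation in (a) bounds the conditional probability by $e^{z/2}e^{-z}$. Summing the exceptional probabilities over $\mathcal I$ proves (b). ∎

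### B. The basic inequality

A single probe may carry very little information. The next estimate adds the information of many probes, without losing a constant factor for each one.

**Proposition 5.** *There are $K\ge16$ and $\theta>0$ such that the following holds for large $d$. Take $J\le\exp(d^{1/4})$ independent probes at levels $t_1>\cdots>t_J>t_{J+1}=0$. Put*
$$S=\sum_j\iota_j,\qquad p=\sum_j\Pr\big(2\ln\|W_j\|>t_j-t_{j+1}-Kd\big).$$
*Suppose that $\Omega\subset\mathbb T$ satisfies $\nu(\Omega\cap I)\le e^{\Delta-6d}$ for all arcs $I$ of length $e^{-6d}$. Then for every $N\ge t_1+Kd$ and every $S_0$,*
$$s(N)\le e^{\Delta/2+3d^{2/3}-\theta S_0}+C\big[\Pr(S<S_0)+p+\nu(\Omega^c)+e^{-d^{1/4}}\big]. \tag{20}$$

*Proof.* Put $w=d^{2/3}$ and $n=\lceil K_0d\rceil$, where $K_0=\max(1,8/c_1,6/\gamma)$. Take $K=6\gamma K_0+16$. Let $t_j'=t_j$ for $j\le J$, and $t'_{J+1}=6d+2\gamma n$.

*Reading the letters.* We read the infinite sequence in $J+1$ stages. Stage $j$ consists of four steps.

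1. Start from $A_{j-1}M_{j-1}\bar W_{j-1}Q_{j-1}$, or from the identity if $j=1$. Append letters until the resulting matrix $A_j$ satisfies $\alpha_j:=e^{N-t_j'-2\gamma n}/\|A_j\|^2\le1$.
2. Read $n$ letters, with product $M_j$.
3. Read the $j$th probe $W_j=\bar W_je^{U_j}$. At the last stage omit this step, and put $\bar W_{J+1}=1$, $U_{J+1}=0$.
4. Read $n$ letters, with product $Q_j$.

Let $X$ be the limit point of the whole sequence, and $Y$ that of the unread letters. Both have law $\nu$. Let $\mathcal F$ be generated by the labels and by all letters read in steps 1, 2 and 4. Later stages depend on a probe only through its label. Hence, given $\mathcal F$, the variables $U_1,\ldots,U_J,Y$ are independent, and the law of $U_j$ depends only on its label.

Put $B_j=A_jM_j\bar W_j$ and $b_j=Q_j0$. Let $y_j$ be the limit point of the letters from $Q_j$ onward. Then
$$X=B_1e^{U_1}y_1,\qquad B_jy_j=B_{j+1}e^{U_{j+1}}y_{j+1},\qquad y_{J+1}=Q_{J+1}Y. \tag{21}$$

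*Linearization.* Let $\Lambda_j$ be the variable of Lemma 1 formed from $A_j$, $M_j$ and the direction $\bar W_jb_j$. Thus
$$e^NB_j'(b_j)=\Lambda_j\alpha_je^{t'_j}\|\bar W_jb_j\|^{-2}.$$
Define
$$Z_j=\alpha_je^{t_j}\frac{U_j(b_j)}{\|\bar W_jb_j\|^2}\quad(j\le J),\qquad Z_{J+1}=\alpha_{J+1}e^{t'_{J+1}}(y_{J+1}-b_{J+1}).$$
Let $\mathcal E_j\in\mathcal F$ be the event that
$$\alpha_j\ge c,\qquad|\ln\Lambda_j|\le w,\qquad\|M_j\|^2,\|Q_j\|^2\le e^{2\gamma n+w},\qquad\|\bar W_jb_j\|\ge e^{-w}\|\bar W_j\|,$$
and, if $j\le J$, that $2\ln\|\bar W_j\|\le t_j-t_{j+1}-(K-1)d$.

On $\mathcal E_{j-1}$, and always for $j=1$, step 1 starts below its threshold. The letters are bounded, so $\alpha_j\ge c$ is then automatic. By (4)–(7), outside an event of probability $p+CJe^{-cd^{1/3}}$, all the $\mathcal E_j$ hold and
$$|y_j-b_j|\le e^{w-2\gamma n}\le e^{-10d}\quad\text{for all }j.$$

On this event $|U_j|\le e^{-10d}$, $|Z_j|\le Ce^{5d+2w}$ for $j\le J$, and $|Z_{J+1}|\le e^{6d+w}$. Moreover $\|B_jb_j\|\ge e^{-2w}\|B_j\|$. Hence $B_j'(x)=B_j'(b_j)\,[1+O(e^{2w}|x-b_j|)]$ for $|x-b_j|\le e^{-d}$. Telescoping (21) gives
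$$X=B_{J+1}b_{J+1}+e^{-N}\Big[\sum_{j=1}^{J+1}\Lambda_jZ_j+O(e^{-d})\Big]\pmod\pi. \tag{22}$$

*Passing to $L^2$.* Fix a smooth $\omega:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $\mathbf 1_*$ be the indicator of $\{Y\in\Omega,\ |Z_{J+1}|\le e^{6d+w}\}$. Let $\sigma$ be the conditional law of $\sum_j\Lambda_jZ_j$ given $\mathcal F$, weighted by $\omega(S-S_0)\mathbf 1_*$.

On $\mathcal E=\bigcap_j\mathcal E_j$, the measure $\sigma$ has mass at most one and is supported in $|x|\le2e^{6d+2w}$. Use (22), the rapid decay of $\psi$ and the Cauchy–Schwarz inequality. Up to the bracket in (20), they bound $s(N)$ by
$$Ce^{3d+w}\Big(\sup_{1\le|\xi|\le2e}\mathbb E\,\mathbf 1_{\mathcal E}|\hat\sigma(\xi)|^2\Big)^{1/2}. \tag{23}$$

The function $e^{-\theta u}\omega(u)$ is Schwartz. Thus $\omega(u)=\int e^{(\theta+i\tau)u}\,\tilde\omega(\tau)\,d\tau$ with $\tilde\omega\in L^1$. Conditional independence gives
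$$\hat\sigma(\xi)=\int e^{-(\theta+i\tau)S_0}\,\tilde\omega(\tau)\prod_{j=1}^{J+1}\Phi_j\;d\tau,$$
where $\Phi_j=\mathbb E[e^{(\theta+i\tau)\iota_j+i\xi\Lambda_jZ_j}\mid\mathcal F]$ for $j\le J$, and $\Phi_{J+1}=\mathbb E[\mathbf 1_*e^{i\xi\Lambda_{J+1}Z_{J+1}}\mid\mathcal F]$.

*The individual factors.* Both $\Phi_j$ and $\mathcal E_j$ depend only on $A_j$, $M_j$, the $j$th label and $Q_j$. Let $\mathbb E_j$ denote expectation over the last three, with $A_j$ fixed. We claim that
$$\mathbb E_j\mathbf 1_{\mathcal E_j}|\Phi_j|^2\le1+e^{-cd}\quad(j\le J),\qquad\mathbb E_{J+1}\mathbf 1_{\mathcal E_{J+1}}|\Phi_{J+1}|^2\le Cd\,e^{2w+\Delta-6d}. \tag{24}$$

Bound $\mathbf 1_{\mathcal E_j}$ by $\chi_w(\ln\Lambda_j)$ times the indicator of those conditions which do not involve $M_j$. Expand the square, marking the second copy by a prime. The variables $Z_j,Z_j'$ do not involve $M_j$. We may therefore integrate over $M_j$ first, and Lemma 1 bounds that integral by $\min(1,Ce^w/|Z_j-Z_j'|)$.

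Let $j\le J$ and $\theta\le1/2$. Then $e^{\theta(\iota+\iota')}\le(e^\iota+e^{\iota'})/2$. By (19), the pairs with $|U-U'|\le\|\bar W\|^2e^{d-t_j}$ contribute at most $1$.

For the other pairs, $|Z_j-Z_j'|\ge ce^d|U^0(b_j)|$, where $U^0=(U-U')/|U-U'|$. The set where $|U^0|\le e^{-d/2}$ is covered by two arcs of length $Ce^{-d/4}$. By (5), $b_j$ falls in it with probability at most $Ce^{-cd}$. These pairs therefore contribute at most $Ce^{26\theta d}(e^{-cd}+e^{w-d/2})$. A small fixed $\theta$ gives the first bound in (24).

At the last stage $|Z-Z'|\ge ce^{6d-w}|Y-Y'|$. Summing over arcs of length $e^{-6d}$ and using the hypothesis on $\Omega$ gives the second bound.

Finally, apply (24) from the last stage back to the first. Since $(1+e^{-cd})^J\le2$, we obtain
$$\mathbb E\,\mathbf 1_{\mathcal E}|\hat\sigma(\xi)|^2\le Cd\,e^{2w+\Delta-6d-2\theta S_0}.$$
Inserting this into (23) proves (20). ∎

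## V. ABSOLUTE CONTINUITY

Assume $h>2\gamma$ and put $\kappa=(h-2\gamma)/5$. The law $\check\mu$ of $g_1^{-1}$ has the same $h$ and $\gamma$. Everything below therefore applies also to its stationary measure $\check\nu$. Let $\bar s(T)$ be the supremum of $s(N)$ over $N\ge T$ and over both measures.

### A. Decay without a rate

We first show that $\bar s(T)\to0$. Fix an integer $M$, and let $d$ be a large integer. Put $k_1=d^2$ and $k_{l+1}=k_l^{C_0+1}$ for $l<M$.

Let $k=k_l$. By Lemma 3 and (18), with probability tending to one,
$$V_k(P_k,k^{C_0})-V_k(P_k,\kappa k/3)\ge2\kappa k.$$
Monotonicity of $V_k$ gives, for $5d\le u_1<u_2$,
$$\int_{u_1}^{u_2}D_k(g,u)\,du\ge d\,\big[V_k(g,u_2-3d)-V_k(g,u_1)\big]. \tag{25}$$
Since $2\ln\|P_k\|=2\gamma k+o(k)$ in probability, it follows that
$$\int_{(2\gamma+\kappa/4)k}^{2k^{C_0}}\mathbb E\,D_k(P_k,t-2\ln\|P_k\|)\,dt\ge\kappa kd.$$

Choose $C_2$ so that $2\ln\|P_k\|+Kd\le C_2k$ always. Some arithmetic progression of step $C_2k$ in the range of integration has $\sum_t\mathbb ED_k\ge cd$. Place a probe from Lemma 4(a) at each of its points, and do this for all $l\le M$.

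The number of probes is polynomial in $d$. Only the lowest probe of each progression contributes to $p$, and (4) shows that $p\to0$ as $d\to\infty$. The informations are independent, lie in $[0,13d]$, and have total mean at least $cMd$. Chernoff's bound gives $\Pr(S<cMd/2)\le e^{-c'M}$.

Apply (20) with $\Omega=\mathbb T$, $\Delta=6d$ and $S_0=cMd/2$. For large $M$, letting $d\to\infty$ gives $\limsup s(N)\le Ce^{-c'M}$. Since $M$ is arbitrary,
$$\bar s(T)\to0. \tag{26}$$

This decay improves itself, as follows.

**Proposition 6.** *There is an integer $C_1$ such that, for all sufficiently large integers $R$ and $k$ with $R\le k^{1/40}$,*
$$\bar s(k^{1/4})\le R^{-8}\quad\Longrightarrow\quad\bar s(k^{C_1})\le e^{-cR}.$$

The proof occupies Secs. V B–D. Assume the hypothesis, and put $\varepsilon=R^{-4}\ge k^{-1/10}$. We call a quantity *negligible* if it is $O(\exp(-k^{1/10}))$. Each individual exceptional event below has probability $O(\exp(-k^{1/5}))$, so polynomially many of them may be combined.

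### B. Flatness

**Lemma 7.** *For each $T\in[k^{9/10},k^2]$ there is a set $\Omega$ with $\nu(\Omega^c)\le Ce^{-k^{1/5}}$ such that $\nu(\Omega\cap I)\le e^{-(1-C\varepsilon)T}$ for all arcs $I$ of length $e^{-T}$. The same holds for $\check\nu$.*

*Proof.* Put $m=\lceil\sqrt k\rceil$ and $r=e^{-(2\gamma-\varepsilon)m}$. Divide $\mathbb T$ into equal cells of length between $r$ and $2r$. Let $f$ be a Fejér mean of $\nu$, of order comparable to $1/r$. We choose the order so that $f\ge c\nu(3I)/r$ on each cell $I$, where $3I$ is the union of $I$ and its neighbours.

Let $\tilde f$ be the conjugate function and $F=f+i\tilde f$. Taking real parts in the mean value identity for $F\ln F$ gives M. Riesz's inequality $\int f\ln^+f\le C+C\|\tilde f\|_1$. Conjugation is uniformly bounded in $L^1$ on each frequency band. Therefore
$$\int f\ln^+f\le C+C\sum_{N\le Cm}s(N)\le C\varepsilon^2m.$$

Call a cell heavy if $\Pr(P_m0\in I)>e^{\varepsilon m}r$, and light otherwise. The union $E$ of the heavy cells has length at most $2e^{-\varepsilon m}$. Splitting according to whether $f>e^{\varepsilon m/2}$, we get $\int_Ef\le C\varepsilon$. So the $r$-neighbourhood of $E$ has $\nu$ measure at most $C\varepsilon$. By (7) and stationarity, $\Pr(P_m0\in E)\le C\varepsilon$.

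Cut the letters into blocks of length $m$, with products $Q_l$ and limit points $X_l=Q_lX_{l+1}$. Let $L=\lfloor(1-\varepsilon)T/2\gamma m\rfloor$. Call an index $l\le L$ good if $Q_l0$ lies in a light cell and $|X_l-Q_l0|\le r$. Given the later blocks, an index is bad with probability at most $C\varepsilon$. By Chernoff's bound and (4), outside an event of probability $Ce^{-k^{1/5}}$,

- at most $2C\varepsilon L$ indices are bad, and
- $\|Q_1\cdots Q_{l-1}\|^2\le re^T$ for all $l\le L$.

Let $\nu'\le\nu$ be the law of $X_1$ restricted to the event that both hold.

Fix an arc $I$ of length $e^{-T}$ and the set of good indices. On this event, $(Q_1\cdots Q_{l-1})^{-1}I$ is an arc of length at most $r$. If $X_1\in I$ and $l$ is good, then $Q_l0$ lies in a light cell within $r$ of that arc. Given the earlier blocks, this has probability at most $5e^{\varepsilon m}r$. Hence
$$\nu'(I)\le2^L(5e^{\varepsilon m}r)^{(1-2C\varepsilon)L}\le e^{-(1-C'\varepsilon)T}.$$
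The set $\Omega=\{d\nu'/d\nu\ge1/2\}$ has the required properties. ∎

In each of the two cases below we find a window $d$ with $ck\le d\le Rk$, and probes at levels at most $3k^{C_0}$, such that $p$ is negligible and
$$\Pr(S<ck/R)\le e^{-cR}+\text{negligible}. \tag{27}$$
This proves Proposition 6 with $C_1=C_0+1$. Indeed, Lemma 7 with $T=6d$ gives $\Delta\le Ck/R^3$, and $d^{2/3}\le k^{0.7}$. With $S_0=ck/R$ and $R$ large, the first term of (20) is therefore negligible.

### C. Entropy at great depth

Suppose first that
$$\Pr\big(V_k(P_k,Rk)\ge(2\gamma+3\kappa)k\big)<1/2. \tag{28}$$
Take $d=Rk/(K+1)$. By Lemma 3 and (25),
$$\int_{Rk}^{2k^{C_0}}\mathbb E\,D_k(P_k,u)\,du\ge ckd.$$
Since $D_k\le Ck$, at least one of the following holds over the same range:
$$\int\mathbb E\min\big(D_k(P_k,u),k/R\big)\,du\ge ckd,\qquad\int\Pr\big(D_k(P_k,u)>k/R\big)\,du\ge cd.$$
We use levels $t_j\in[Rk,3k^{C_0}]$ in a progression of step $(K+1)d$. Choose $L=\lfloor cR\rfloor$ so that any product of at most $Lk$ letters has $2\ln\|\cdot\|\le d/2$. Our probes have length at most $Lk$, so $p=0$.

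If the first inequality holds, some progression satisfies
$$\sum_j\mathbb E\min\big(D_k(P_k,t_j-2\ln\|P_k\|),\,k/R\big)\ge ck.$$
Use the probes of Lemma 4(a). Outside a negligible event, $S$ dominates a sum of independent variables in $[0,k/R]$ with total mean at least $ck$. Chernoff's bound gives (27).

If the second inequality holds, some progression satisfies $\sum_j\Pr(D_k(P_k,t_j)>k/R)\ge c$. At level $t_j$ use Lemma 4(b), with $z=k/R$ and the triples $((l-1)k,lk,t_j)$ for $1\le l\le L$. All these blocks are independent. The probability that no triple of any probe succeeds is therefore at most $e^{-cL}$. Again (27) follows.

### D. Entropy at moderate depth

Now suppose that (28) fails. Take $d=\kappa k/(3K+15)$ and $m=\lfloor d/8\gamma\rfloor$.

We need a quantitative form of the reverse information inequality of Ref. [11]. Let $P$ and $Q$ be independent products of $n\le CRk$ and $m$ letters. Let $u\ge0$ and $u^+=u+2\gamma m+d/2$. Then, outside an event of probability $Ce^{-k^{1/5}}$,
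$$V_{n+m}(PQ,u^+)\ge V_n(P,u)+2\gamma m-C\varepsilon k. \tag{29}$$

To prove this, let $Y$ be an independent point with law $\check\nu$. Take $\check\Omega$ from Lemma 7 with $T=2\gamma m$. The point $Q^{-1}Y$ has law $\check\nu$. By (4) and (7) we may restrict to the event
$$\|Q\|^2\le e^{2\gamma m+\varepsilon k},\qquad|(PQ)^{-1}0-Q^{-1}Y|\le e^{\varepsilon k-2\gamma m},\qquad Q^{-1}Y\in\check\Omega.$$

Fix an integer $v\in[0,Cn]$ and a ball $B=B(g,2e^{-u^+})$. If $PQ\in B$, then $Q^{-1}Y$ lies within $Ce^{\varepsilon k-2\gamma m}$ of $g^{-1}0$. This condition on $(Q,Y)$, together with $Q^{-1}Y\in\check\Omega$, has probability at most $e^{C\varepsilon k-2\gamma m}$.

Given $Q$, the element $P$ must lie within $C\|Q\|^2e^{-u^+}\le e^{-u}/2$ of $gQ^{-1}$. The probability that it does so and has $V_n(P,u)\ge v$ is at most $e^{-v}$. Thus $\{PQ\in B,\ V_n(P,u)\ge v\}$ has restricted probability at most $e^{C\varepsilon k-2\gamma m-v}$.

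The points with $V_{n+m}(\cdot,u^+)\le v+2\gamma m-(C+1)\varepsilon k$ are covered by at most $e^{v+2\gamma m-(C+1)\varepsilon k}$ such balls. Multiplying the two bounds and summing over $v$ proves (29).

We now use a single probe from Lemma 4(b), at level $t=(2\gamma+1)Rk+3d$. Its triples are $(a,b_i,u_i)$, where
$$a\in\{0,k,\ldots,(R-1)k\},\qquad b_i=a+k+im,\qquad u_i=t-2\gamma b_i.$$
For each $a$, the index $i\ge0$ runs as long as $u_i\ge\kappa k/3=(K+5)d$. It takes at most $CR$ values. By (4), outside a negligible event all the norm conditions of Lemma 4(b) hold. In particular $p$ is negligible.

For fixed $a$, put
$$v_i=V_{b_i-a}(g_{a+1}\cdots g_{b_i},\,u_i-3d)-2\gamma(b_i-a),\qquad \Gamma_i=D_{b_i-a}(g_{a+1}\cdots g_{b_i},\,u_i).$$
We have $u_0-3d\ge Rk$, and the $R$ initial blocks are independent. Since (28) fails, some $a$ has $v_0\ge3\kappa k$ with probability at least $1-2^{-R}$.

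Outside a negligible event, two further facts hold for every $a$. By (18), the last $v_i$ is at most $2\kappa k$. By (29) and $4\gamma m\le d/2$,
$$v_{i+1}+\Gamma_{i+1}\ge v_i-C\varepsilon k.$$
For an $a$ with $v_0\ge3\kappa k$, summation gives $\sum_i\Gamma_i\ge\kappa k-CR\varepsilon k\ge\kappa k/2$. So some $\Gamma_i$ is at least $ck/R$. Lemma 4(b) with $z=ck/R$ gives (27). Proposition 6 is proved. ∎

### E. Iteration

Choose $R_0$ large enough for Proposition 6, and so that $e^{-cR}\le R^{-32C_1}$ for all $R\ge R_0$. By (26) there is a large $k_0\ge R_0^{40}$ with $\bar s(k_0^{1/4})\le R_0^{-8}$. Define
$$R_{i+1}=R_i^{4C_1},\qquad k_{i+1}=k_i^{4C_1}.$$
Proposition 6 gives, inductively,
$$\bar s(k_{i+1}^{1/4})\le e^{-cR_i}\le R_{i+1}^{-8}.$$
Since $R_i$ is a fixed positive power of $k_{i+2}$, we conclude that $s(N)\le C\exp(-N^c)$. This is summable, and Theorem 1 follows. ∎

## VI. THE FIBONACCI CASE

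Theorem 2 now follows quickly. Choose a real $t_0$ for which the group is Zariski dense and $h(t_0)>h^*-\varepsilon/2$. Apply Proposition 2 at $\mathbf a(t_0)$ with $\varepsilon/2$. The polynomial $t\mapsto q(\mathbf a(t))$ is not identically zero. Away from its finitely many roots, the group is Zariski dense and $h(t)>h^*-\varepsilon$. Theorem 1 applies at every such $t$ with $2\gamma(t)\le h^*-\varepsilon$. ∎

For the recurrence (1), put $\delta=\beta^{-1/2}$. The Riccati variable evolves by $r\mapsto|1/r\pm\delta|$ [5]. The modulus of the chain $y\mapsto\pm\delta-1/y$ has the same transitions. That chain is generated by
$$a_\pm=\begin{pmatrix}\pm\delta&-1\\1&0\end{pmatrix}.$$
The matrices $a_+a_-^{-1}$ and $a_-^{-1}a_+$ are unipotent with different fixed points, so the group is Zariski dense. Its stationary measure is unique, hence even, and so equals $\nu_\beta$. Also $\gamma=\lambda-\frac12\ln\beta$.

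Solutions of $z_{n+1}=\pm\delta z_n-z_{n-1}$ satisfy $\mathbb Ez_{n+1}^2=\delta^2\,\mathbb Ez_n^2+\mathbb Ez_{n-1}^2$. By Jensen's inequality,
$$2\gamma\le\ln\frac{1+\sqrt{1+4\beta^2}}{2\beta}. \tag{30}$$
The right side decreases with $\beta$ and equals $\ln2$ at $\beta=2/3$.

Suppose that $1/\beta$, and hence $\delta$, is not an algebraic integer. Then $\mathbb Q(\delta)$ has an ultrametric absolute value with $|\delta|>1$. Both maps preserve the set $|y|=|\delta|$, and they contract it by the factor $|\delta|^{-2}$. By induction, the images of $\delta$ under two words of equal length are within $|2\delta|$ of each other.

If the two words begin with different letters, their images differ by $\pm2\delta$ plus a term of size at most $|2\delta|/|\delta|^2$. This difference is nonzero. Cancelling common prefixes, we see that distinct words of equal length give distinct products, so $h=\ln2$. Together with (30) and Theorem 1, this proves the first statement of Theorem 3.

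It also shows that $h^*=\ln2$ for the family $a_\pm(\delta)$. By (30), $2\gamma$ stays a fixed distance below $\ln2$ on $[\beta_0,\infty)$. Theorem 2 gives the second statement. ∎

## VII. DISCUSSION

For $\beta\ge\beta_0>2/3$, singular behaviour such as that at $\beta=1$ occurs only at finitely many points. This is not because coincidences among products are rare. At the dense set of values $\delta=2\cos(\pi j/l)$ both matrices have finite order, so $h<\ln2$. Proposition 2 shows that a loss of entropy larger than any given amount occurs only finitely often. Bernoulli convolutions behave differently, since their singular Pisot parameters accumulate.

We have not determined the exceptional set. Is $\beta=1$ its only point above $2/3$? The bound $2/3$ comes solely from (30), and Theorem 2 applies equally to any range in which $2\lambda(\beta)-\ln\beta$ stays a fixed distance below $\ln2$. The borderline case $h=2\gamma$ remains open.

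Finally, our estimate is in $L^1$, and it is weaker than any power of the wavelength. It does not decide whether the density is continuous, nor how smooth the curve $\lambda(\beta)$ is.

## REFERENCES

[1] H. Furstenberg, Trans. Amer. Math. Soc. **108**, 377 (1963).

[2] D. Viswanath, Math. Comp. **69**, 1131 (2000).

[3] M. Embree and L. N. Trefethen, Proc. R. Soc. Lond. A **455**, 2471 (1999).

[4] Y. Guivarc'h and Y. Le Jan, Ann. Sci. Éc. Norm. Supér. **26**, 23 (1993).

[5] C. Sire and P. L. Krapivsky, *Random Fibonacci sequences*, J. Phys. A **34**, 9065 (2001).

[6] F. Ledrappier, C. R. Acad. Sci. Paris Sér. I **296**, 369 (1983); see also Ref. [9].

[7] B. Bárány, M. Pollicott, and K. Simon, J. Stat. Phys. **148**, 393 (2012).

[8] J. Bourgain, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **2050** (Springer, 2012), p. 133.

[9] M. Hochman and B. Solomyak, Invent. Math. **210**, 815 (2017).

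[10] S. Kittle, Proc. Lond. Math. Soc. **131**, e70072 (2025).

[11] J. Paik and Y. Shmalo, *Absolute continuity of Furstenberg measures and barycentric subdivision*, arXiv:2612.37168, and the preprints cited there.

[12] J. Li, *Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups*, Ann. Sci. Éc. Norm. Supér. **55**, 1613 (2022).

[13] E. Breuillard and P. P. Varjú, Ann. Probab. **47**, 2582 (2019); P. P. Varjú, Ann. of Math. **189**, 1001 (2019).

[14] K. Fujiwara and Z. Sela, *The rates of growth in a hyperbolic group*, arXiv:2002.10278.

[15] K. Chawla, B. Forghani, J. Frisch, and G. Tiozzo, *The Poisson boundary of hyperbolic groups without moment conditions* (2022); E. Silva, *Continuity of asymptotic entropy on wreath products*, arXiv:2501.01712.

[16] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators* (Birkhäuser, 1985); Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups* (Springer, 2016).

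[17] E. Breuillard, Ann. of Math. **174**, 1057 (2011). Numbering follows arXiv:0804.1391.

[18] V. A. Kaimanovich and A. M. Vershik, Ann. Probab. **11**, 457 (1983).

[19] T. Krick, L. M. Pardo, and M. Sombra, Duke Math. J. **109**, 521 (2001), Theorem 1.
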